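# Maximum Entropy Blind Separation — Cross-Talk as a Random Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang and Amari (1997) showed that, for zero-mean sources, the Maximum Entropy (ME) method creates no cross-talk at a separating matrix, whatever sigmoids are used. They also showed that a non-zero mean destroys this property in general. Their proof expands the output density, and the shorter proof that is now standard computes the matrix gradient of the entropy.

We give a proof that needs neither computation. Conditionally on the other outputs, cross-talk into a neuron is only a shift of its threshold. The chain rule therefore writes the joint entropy as a constant plus the average of one scalar function, and both halves of the theorem follow from its derivative. We also make the words "in general" precise.

## 1 Introduction

The ME method (Bell and Sejnowski 1995) separates a linear mixture of independent sources by maximizing the joint entropy of a layer of sigmoid neurons. A separating matrix is a global maximum when the sigmoids are the distribution functions of the sources (Nadal and Parga 1994), but these functions are unknown in practice. Theorem 1 of Yang and Amari (1997) treats arbitrary sigmoids. Its proof splits the entropy into three terms, expands the joint output density in a matrix perturbation, and evaluates the resulting integrals. Theis et al. (2002) extended this approach to nonlinear mixtures.

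The simplest earlier proof known to us comes from the likelihood view of ME (Cardoso 1997, 1998; see also Pham and Garat 1997; Amari et al. 1997). It starts from the Jacobian formula

$$H(\boldsymbol Z;\boldsymbol W)=H(\boldsymbol X)+\log|\det \boldsymbol W|+\sum_a E[\log g_a'(Y_a)]. \tag{1}$$

It then differentiates the determinant and the expectations to obtain the relative gradient $\boldsymbol I-E[\boldsymbol\Phi(\boldsymbol Y)\boldsymbol Y^T]$, where $\phi_a=-g_a''/g_a'$. Lastly, it factorizes the off-diagonal entries by independence. Recent accounts also work through this gradient (Ablin et al. 2018; Forré 2026, Section 7.4).

We replace these steps by one conditioning and one scalar derivative. Conditioning on an additive term to make it a constant is a textbook device for additive channels (Cover and Thomas 2006), and the derivative of a neuron's entropy in its threshold is the bias rule of Bell and Sejnowski (1995). Related expansions of entropy and mutual information under small perturbations are due to Pham (2005) and Babaie-Zadeh et al. (2004). The value of the derivative that we obtain is known. Our contribution is the route to it, together with precise forms of the statement on non-zero means.

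Section 2 states the problem, and Section 3 proves the theorem. Section 4, which the proof does not need, shows that rescaling the outputs cannot in general compensate for a non-zero mean. Section 5 concludes. The routine convergence checks are in the appendices.

## 2 Problem

Let $S_1,\dots,S_n$, $n\ge2$, be independent sources with densities, finite entropies and moments of all orders. We observe $\boldsymbol X=\boldsymbol{AS}$, where $\boldsymbol A$ is non-singular, and form

$$\boldsymbol Y=\boldsymbol{WX},\qquad Z_a=g_a(Y_a).$$

Each sigmoid $g_a$ is bounded and has a continuous positive derivative. The ME algorithms ascend the joint differential entropy $H(\boldsymbol Z;\boldsymbol W)$.

A *solution point* is a matrix $\boldsymbol W=\boldsymbol{\Lambda PA}^{-1}$, with $\boldsymbol\Lambda$ non-singular diagonal and $\boldsymbol P$ a permutation matrix. At such a point the $Y_a$ are the sources, rescaled and reordered, so they are independent.

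As in Yang and Amari (1997), the *cross-talking coordinates* near $\boldsymbol W$ are the off-diagonal entries of $\boldsymbol B$ in $(\boldsymbol I+\boldsymbol B)\boldsymbol W$. Put

$$G_{bc}=\frac{d}{dt}H\big(\boldsymbol Z;(\boldsymbol I+t\boldsymbol E_{bc})\boldsymbol W\big)\Big|_{t=0},$$

where $\boldsymbol E_{bc}$ has a one in position $(b,c)$ and zeros elsewhere. Their assertion that ME makes no update towards cross-talk means that $G_{bc}=0$ for all $b\ne c$.

## 3 Cross-Talk vs Threshold

### 3.1 The entropy of one neuron

Fix any solution point $\boldsymbol W$, with outputs $Y_a$. The entropy of neuron $a$ at threshold $\theta$ is

$$h_a(\theta)=H\big(g_a(Y_a+\theta)\big).$$

The original proof leaves implicit the regularity needed to differentiate under an integral. We state it as follows.

**(R)** Each $h_a$ is differentiable at $0$, and $|h_a|$ is bounded by a polynomial.

Appendix B verifies (R) when either the sigmoid or the source density is regular. For the sigmoids used by Yang and Amari, it holds with no further condition on the sources.

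### 3.2 Relation between cross-talk and threshold

Let $b\neq c$. Replacing $\boldsymbol W$ by $(\boldsymbol I+t\boldsymbol E_{bc})\boldsymbol W$ changes only output $b$, which becomes $Z_b=g_b(Y_b+tY_c)$. The vector $\boldsymbol U=(Z_a)_{a\ne b}$ of the other outputs is independent of $Y_b$, and it determines $Y_c=g_c^{-1}(Z_c)$. Given $\boldsymbol U$, the term $tY_c$ is therefore a constant threshold, and $Y_b$ keeps its distribution. The chain rule $H(\boldsymbol U,Z_b)=H(\boldsymbol U)+H(Z_b\mid\boldsymbol U)$ reads

$$H\big(\boldsymbol Z;(\boldsymbol I+t\boldsymbol E_{bc})\boldsymbol W\big)=H(\boldsymbol U)+E[h_b(tY_c)]. \tag{2}$$

The first term does not depend on $t$. Differentiating the second at $t=0$ gives the following lemma.

**Lemma 1** *At a solution point satisfying (R), for $b\ne c$,*

$$G_{bc}=h_b'(0)\,E[Y_c]. \tag{3}$$

The interchange of derivative and expectation is checked in Appendix A.

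If the sources have zero mean, (3) vanishes. This proves the first half of the theorem.

If a source has non-zero mean, then $E[Y_c]\ne0$ for some $c$. Take any $b\ne c$. By (3), a small cross-talk of suitable sign increases the entropy unless $h_b'(0)=0$. To see that this equality is exceptional, deform $g_b$ into sigmoids $g_{b,\varepsilon}$ with

$$g_{b,\varepsilon}'(y)=g_b'(y)\,e^{\varepsilon\tanh y},\qquad \varepsilon\in\mathbb R. \tag{4}$$

A change of variable on the real line gives

$$h_b(\theta)=H(Y_b)+E[\log g_b'(Y_b+\theta)]. \tag{5}$$

So the deformation adds $\varepsilon E[\tanh(Y_b+\theta)]$ to $h_b(\theta)$. It preserves (R) and changes the slope at $0$ to

$$h_b'(0)+\varepsilon E[\operatorname{sech}^2 Y_b].$$

The expectation is positive, so this slope vanishes for only one $\varepsilon$. We have proved the following theorem.

**Theorem 1** *Let $\boldsymbol W=\boldsymbol{\Lambda PA}^{-1}$ be any solution point, and assume (R).*

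1. *If every source has zero mean, the derivative of the entropy at $\boldsymbol W$ vanishes in every cross-talking coordinate. Thus ME makes no update in the directions that increase cross-talk.*
2. *If some source has non-zero mean, then in general $\boldsymbol W$ is not even a local maximum of the entropy. Precisely, let output $c$ carry that source and let $b\neq c$. An arbitrarily small cross-talk from $c$ into $b$ increases the entropy unless $h_b'(0)=0$. Whatever the sources and sigmoids are, this exception occurs for only one member of the family (4).*

The exception cannot be removed. If each $g_a$ is the distribution function of $Y_a$, then $\boldsymbol Z$ is uniform on the unit cube, and its entropy is maximal regardless of the means.

Note how part 1 applies to the two ME algorithms, for which $\boldsymbol G=(\partial H/\partial\boldsymbol W)\boldsymbol W^T$ is now diagonal. The mean update of the natural gradient algorithm is $\eta\boldsymbol{GW}$, which only rescales the outputs. The mean update of the ordinary gradient algorithm is $\eta\boldsymbol{GW}^{-T}$. Its Euclidean inner product with each cross-talking direction $\boldsymbol E_{bc}\boldsymbol W$ is $\eta G_{bc}=0$. For this second algorithm the theorem, here as in the original, asserts orthogonality. It does not assert that the set of solution points is invariant, since $\boldsymbol G(\boldsymbol{WW}^T)^{-1}$ need not be diagonal.

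## 4 Non-Zero Means at All Solution Points

Theorem 1 treats each solution point separately. For the usual sigmoids, the failure in part 2 occurs at all of them simultaneously.

Consider first positive sources, such as images, with $g_a=\tanh$. By (5), $h_b'(0)=-2E[\tanh Y_b]$. Each output has a constant sign at a solution point, so both factors in (3) are non-zero for every $\boldsymbol\Lambda$ and $\boldsymbol P$.

For arbitrary sources, assume that each $\log g_a'$ is strictly concave and has a continuous, polynomially bounded derivative. This includes $\tanh y$ and $\int_{-\infty}^y e^{-u^4/4}du$. Give the neurons fixed thresholds $\theta_a$, and define

$$L_{bj}(\lambda,\theta)=H\big(g_b(\lambda S_j+\theta)\big)=H(S_j)+\log|\lambda|+E[\log g_b'(\lambda S_j+\theta)].$$

This function is continuously differentiable and strictly concave on each of the half-planes $\lambda>0$ and $\lambda<0$. It therefore has at most two critical points. Let $\Theta_b$ be the set of their $\theta$-coordinates as $j$ runs over $1,\dots,n$.

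Suppose that a solution point is a local maximum and that $E[Y_c]\neq0$. Take $b\ne c$ and write $Y_b=\lambda S_j$. Lemma 1 gives $\partial_\theta L_{bj}(\lambda,\theta_b)=0$. Rescaling $Y_b$ keeps the outputs independent and changes only the entropy of output $b$, so also $\partial_\lambda L_{bj}(\lambda,\theta_b)=0$. Hence $\theta_b\in\Theta_b$, which proves the following.

**Theorem 2** *Let the sigmoids be as above, and let some source have non-zero mean. There are sets $\Theta_a$, each of at most $2n$ numbers, such that if $\theta_a\notin\Theta_a$ for all $a$, then no solution point is a local maximum of the entropy formed with the sigmoids $g_a(\cdot+\theta_a)$.*

## 5 Conclusion

The theorem of Yang and Amari follows from the exact identity (2). Cross-talk acts as a random threshold, and to first order a random threshold acts only through its mean.

The standard proof is also short once the relative gradient is available. The saving here is that neither this gradient nor formula (1) has to be derived. The proof of Lemma 1 uses no Jacobian, determinant, matrix derivative or score function, and it treats all scalings and permutations at once. It does not even use the monotonicity of the receiving nonlinearity $g_b$, without which (1) fails.

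Like the original, the theorem is a first-order statement. Stability of a solution point requires further conditions (Amari et al. 1997).

## 6 Appendices

### 6.1 Appendix A: convergence in Lemma 1

By (R), there are constants $K$ and $k\geq 0$ such that

$$|h_b(\theta)-h_b(0)|\le K|\theta|(1+|\theta|^k)\quad\text{for all }\theta.$$

For $0<|t|\le1$, the quotient $(h_b(tY_c)-h_b(0))/t$ is thus dominated by the integrable variable $K|Y_c|(1+|Y_c|^k)$. It tends to $h_b'(0)Y_c$, and dominated convergence gives (3).

The chain rule holds for bounded variables with a joint density whenever the two terms on its right side are finite. In (2), $H(\boldsymbol U)=\sum_{a\ne b}h_a(0)$ is finite by (R), and $E|h_b(tY_c)|$ is finite by the bound above.

### 6.2 Appendix B: the condition (R)

Write $\ell=\log g_b'$, and let $p$ be the density of $Y_b$. Suppose that $|\ell(y)|\le K(1+|y|)^k$. By (5) and the moment assumption, $|h_b|$ is bounded by a polynomial. Differentiability holds in either of two cases.

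**(a)** *$\ell'$ is continuous and polynomially bounded.* Dominated convergence in (5) gives $h_b'(0)=E[\ell'(Y_b)]$. For the two sigmoids of Yang and Amari, $\ell'(y)$ is $-2\tanh y$ and $-y^3$.

**(b)** *$p$ is absolutely continuous and $\int|p'(y)|(1+|y|)^kdy<\infty$.* Fubini's theorem gives

$$h_b(\theta)-h_b(0)=\int\big(p(y-\theta)-p(y)\big)\ell(y)\,dy=-\int_0^\theta\!\!\int p'(y)\,\ell(y+u)\,dy\,du.$$

The inner integral is continuous in $u$, so $h_b$ is differentiable.

Polynomial growth serves only to supply a dominating function, and the domination used in the standard proof serves equally well. Suppose that all $h_a(0)$ are finite, that $\ell$ is differentiable, and that

$$|\ell(y+tv)-\ell(y)|\le|t|\,M(y,v)\quad\text{for }|t|\le\delta,\qquad E[M(Y_b,Y_c)]<\infty.$$

Then $|h_b(tv)-h_b(0)|\le|t|\,E[M(Y_b,v)]$, which replaces the bound in Appendix A. Fixing one $v\ne0$ for which this expectation is finite, dominated convergence shows that $h_b'(0)$ exists. Lemma 1 and Theorem 1 therefore hold under this hypothesis too.
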